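# A Tight Logarithmic Integrality Gap for the Multiechelon Extension of the One-Warehouse Multiretailer Problem

Claude

*Autonomous unpublished manuscript*

Levi, Roundy, Shmoys, and Sviridenko proved that the natural linear program (LP) for the *one-warehouse multiretailer* (OWMR) problem has integrality gap at most 1.8 when holding costs are monotone and have a Monge property. We determine how far this guarantee extends to distribution trees with $k$ echelons and stationary ordering costs below the root. Under the same holding-cost assumptions, the worst-case gap is $\Theta(\log k)$. The lower bound uses linear holding costs whose rates depend on the product and the period. The upper bound gives a deterministic $O(\log k)$-approximation algorithm. Without the Monge property, the worst-case gap is $(1/2+o(1))k$, and it is at least $e/(e-1)>1.58$ already for two echelons.

*Key words:* multiechelon lot sizing; integrality gap; approximation algorithms

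## 1. Introduction

Goods often pass through several layers of warehouses before they reach a store. For a single layer, Levi et al. (2008) showed that an LP-rounding algorithm comes within a factor of 1.8 of the optimal cost, and they asked whether such techniques carry over to more complicated inventory models. We study the most direct extension of their model, in which the network has $k$ echelons rather than two. Our main result is that the *integrality gap* of their LP, the worst ratio of the optimal cost to the LP value, grows as $\Theta(\log k)$. Thus no rounding procedure has a constant guarantee relative to this LP at all depths.

The model is as follows. Facilities form a rooted tree with at most $k$ echelons. The root orders from an outside supplier, and every other facility orders from its parent. Orders are uncapacitated and arrive at once. Demands over $T$ periods are known and must be met on time. An order of facility $v$ in period $p$ costs $K^v_p\ge 0$ whatever its contents, and only the root's cost may vary with $p$. Each demand point has its own holding-cost function, which is monotone and has the Monge property (see §2). We minimize the sum of ordering and holding costs. The OWMR problem is the case $k=2$.

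Most earlier work concerns two echelons. For the joint replenishment problem (JRP), in which the warehouse holds no stock, Bienkowski et al. (2014) improved 1.8 to 1.791. For the JRP with deadlines, Bienkowski et al. (2015) placed the gap between 1.245 and 1.574. Their computer-assisted bound of 1.245 is the best published lower bound that we know of for the OWMR relaxation.

In several related models, depth does no harm. Constant guarantees hold at every depth for assembly systems (Levi et al. 2006) and for trees in which only the leaves hold stock (Cheung et al. 2016). When intermediate facilities may hold stock, the best published guarantees that we know of are those of Stauffer (2018). They are $2k-1$, and $k$ when holding costs change monotonically toward the customers.

We prove that the gap lies between $(\log_2 k)/156$ and $18\lceil\log_2 k\rceil+22$. In the lower-bound instances all ordering costs are stationary, and each retailer needs one unit of its own product. The holding rates depend on the product and the period, and never decrease downstream. The upper bound is algorithmic. For holding rates that never decrease downstream, it reduces the dependence on $k$ in Stauffer's guarantee from linear to logarithmic.

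Both proofs borrow ideas from quantile summaries of data streams. The orders of a facility act as a small summary of its fractional orders, and errors build up as the summary is passed down the tree. Our rounding procedure adapts the age bands of Greenwald and Khanna (2001). Our construction, with two consecutive recursive calls and a trade-off between space and error, resembles that of Cormode and Veselý (2020). Their adversary reacts to the algorithm, whereas an instance here must be fixed in advance. We therefore use random choices and encode them in the branches of the tree.

In the appendix, we remove the Monge property. The gap is then $(1/2+o(1))k$, so this property accounts for the difference between logarithmic and linear growth. For $k=2$ we obtain a lower bound of $e/(e-1)$. It limits any improvement of 1.8, relative to the same LP, that uses monotonicity alone.

All our lower bounds concern the LP and are not computational hardness results. We have not optimized the constants in the logarithmic bounds.

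The paper proceeds as follows. Section 2 states the holding-cost assumptions, and §3 gives the LP. We prove the lower bound in §4 and the upper bound in §5. Open questions appear in §6.

## 2. The Holding-Cost Structure

A demand point $i$ has a facility $v(i)$ and a due period $t(i)$. Let $P_i$ be the path from the root to $v(i)$. We discard facilities that lie on no such path. A *chain* for $i$ is a vector $s=(s_w)_{w\in P_i}$ of periods in $[1,t(i)]$ that is nondecreasing down the path. Here $s_w$ is the period in which $w$ orders the goods for $i$.

Following Levi et al. (2008), each nonroot facility has one of two types. Goods bound for a *W-facility* may wait at its parent, and goods bound for a *J-facility* may not. A *route* is a chain in which every J-facility has the same period as its parent. Routes are closed under coordinatewise maximum $\vee$ and minimum $\wedge$.

Serving $i$ by route $s$ costs $H^i(s)$. We take these costs to be finite, with a large number standing in for infinity, and assume the following.

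**Property 1:** *Nonnegativity.* $H^i(s)\ge0$.

**Property 2:** *Monotonicity.* If $s\le s'$, then $H^i(s)\ge H^i(s')$.

**Property 3:** *Monge property.* $H^i(s\vee s')+H^i(s\wedge s')\le H^i(s)+H^i(s')$.

For $k=2$, these are the assumptions of Levi et al. (2008, §2), once J-retailers are restricted to order together with the warehouse, as they are in that paper. Our Property 2 combines their two monotonicity properties.

The properties hold for linear holding costs with nonnegative rates that never decrease downstream, even if the rates depend on the product and the period. In that case $H^i$ is a sum of nonincreasing functions of single coordinates.

A *policy* gives each facility $v$ a set $S_v$ of order periods. It *supports* a chain $s$ if $s_w\in S_w$ for every $w\in P_i$. Every demand point must have a supported route, and it pays for the cheapest one.

## 3. A Linear Program

Let $x^i_s$ be the weight that demand point $i$ puts on route $s$, and let $y^v_p$ be the fractional order of $v$ in period $p$. The relaxation is

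$$\text{minimize}\quad \sum_{v,p}K^v_p\,y^v_p+\sum_{i,s}H^i(s)\,x^i_s \tag{P}$$

$$\text{subject to}\quad \sum_s x^i_s=1\quad\text{for all } i, \tag{1}$$

$$\sum_{s:\,s_w=p}x^i_s\le y^w_p\quad\text{for all } i,\ w\in P_i,\ p, \tag{2}$$

and $x,y\ge0$. For $k=2$ this is the LP of Levi et al. (2008). We write $y^v[p,q)$ for $\sum_{p\le p'<q}y^v_{p'}$, and call it the *mass* of the interval. The total mass of $v$ is $|y^v|$. By (1) and (2), $|y^v|\ge1$.

Given a value oracle for the holding costs, (P) can be solved in polynomial time. Separating its dual amounts to minimizing $H^i(s)$ plus a separable function over all routes. Encode $s$ as the set $\{(w,p):p\le s_w\}$. By Property 3, the task is then to minimize a submodular function over a family closed under union and intersection, which takes polynomial time (Grötschel et al. 1988).

### 3.1. Two Structural Lemmas

The first lemma combines the uncrossing step of Levi et al. (2008, §3.1) with the filtering idea of Lin and Vitter (1992).

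**Lemma 1.** *Under Properties 1–3, (P) has an optimal solution, with any prescribed optimal $y$, in which each demand point $i$ has a route $\sigma^i$ satisfying*

$$\sum_{s\ge\sigma^i}x^i_s\ge\tfrac12\qquad\text{and}\qquad H^i(\sigma^i)\le2\sum_sH^i(s)x^i_s .$$

*Proof.* Among the optimal solutions with the given $y$, choose one that maximizes $\sum_{i,s}x^i_s(\sum_ws_w)^2$. Suppose that two incomparable routes $s,s'$ have positive weight in $x^i$. Move equal weight from them to $s\vee s'$ and $s\wedge s'$. This preserves (1) and (2), does not raise the cost, and increases the maximized quantity, a contradiction.

Hence the support of $x^i$ is totally ordered. Let $\sigma^i$ be a median. The routes $s\ge\sigma^i$ have weight at least $1/2$. So do the routes $s\le\sigma^i$, and each of these costs at least $H^i(\sigma^i)$. ∎

The second lemma lets us ignore the J-facilities while rounding.

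**Lemma 2.** *From any sets $(S_v)$ one can compute sets $(S'_v)$, equal to them at the root and with $|S'_v|\le|S_v|$, that have the following property. If $\sigma$ is a route for $i$ and $(S_v)$ supports a chain $s\ge\sigma$, then $(S'_v)$ supports a route $s'\ge\sigma$.*

*Proof.* Let $\bar w$ be the lowest facility at or above $w$ that is not a J-facility. Starting from $p\in S_w$, repeatedly pass to the parent's last order at or before the current period, until $\bar w$ is reached. Call the result $\pi_w(p)$, if it exists, and put $S'_w=\pi_w(S_w)$.

Supported chains are closed under $\vee$, so we may take $s$ to be the greatest one. Then $\pi_w(s_w)=s_{\bar w}\ge\sigma_{\bar w}=\sigma_w$. Thus $s'_w=s_{\bar w}$ is the required route. ∎

## 4. The Lower Bound

Fix an integer $n\ge1$, and let $L=12n$. We construct an instance with $2^L+1$ echelons and gap at least $(n+1)/13$. All nonroot facilities are W-facilities.

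The fractional solution keeps $L$ small orders open at each warehouse, each of size $1/n$. Which of them will be useful is decided only further down the tree. A policy must either keep many whole orders open or let some goods fall behind schedule.

### 4.1. The Nested Window Procedure

A *window* is an interval $[\alpha,\beta)$ of periods. We call $\alpha$ and $\beta$ its left and right ends. The randomized procedure $\mathrm{Build}(\ell,I)$ takes a *level* $\ell$ and a window $I=[\alpha,\beta)$. It creates $2^\ell$ facilities and returns a subwindow of $I$.

*Case I: $\ell=0$.* Create a facility $w$, whose parent is the facility created just before it, if any. Set $[\alpha_w,\beta_w)=I$ and return $I$.

*Case II: $\ell\ge1$.* Let $m=(\alpha+\beta)/2$ be the *midpoint* of the call.

1. Let $I'=\mathrm{Build}(\ell-1,[\alpha,m))$.
2. Let $I''=\mathrm{Build}(\ell-1,I')$.
3. Roll a fair four-sided die. If it shows 1, the call *jumps* and returns $[m,\beta)$. Otherwise it returns $I''$.

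The *top call* is $\mathrm{Build}(L,[1,T+1))$, where $T=2^{2^L}$. A run contains $2^L-1$ calls of positive level. After $j$ of them have begun, the length of the current window is a power of two and is at least $T/2^j$. Hence all midpoints are integers.

Write $m(c)$ for the midpoint of call $c$, and $w\in c$ if $w$ is created during $c$. Two facts follow directly from the definition.

- **(F1)** If $w\in c$ and $c$ has positive level, then $\beta_w\le m(c)$.
- **(F2)** The left end of the current window never decreases during a run. When $c$ jumps, it becomes $m(c)$.

**The Tree.** Two runs share their $j$th facility exactly when they agree on all dice rolled before its creation. This defines a tree with $2^L$ echelons. The ordering cost of $w$, in every period, is the probability that a run creates $w$. The ordering cost of a policy is therefore the expected number of orders along a random run.

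**The Demands.** For each complete run, attach to its last facility a retailer with ordering cost zero. This retailer has one unit of demand, due at the left end $t$ of the window returned by the top call. Let $U$ be the set of facilities of the run that lie in at least $n$ jumping calls. With $M=(n+1)2^L$, the holding cost is

$$H(s)=M\cdot|\{u\in U: s_u<\beta_u\}| .$$

Properties 1–3 clearly hold. The cost is also of the usual linear form. By (F1) and (F2), $\beta_u\le t$ for all $u\in U$. So $H$ results if holding this retailer's product at $w$ from period $p$ to $p+1$ costs $M$ for each $u\in U$ at or above $w$ with $\beta_u=p+1$. These rates never decrease downstream.

### 4.2. The Fractional Solution

**Lemma 3.** *The value of (P) is at most $13\cdot2^L$.*

*Proof.* Each facility $w$ created by Build receives mass 1 in period $\alpha_w$. It also receives mass $1/n$ at the midpoint of each of the $L$ calls of positive level that contain it. These periods depend only on dice rolled before $w$ is created, so $y^w$ is well defined. Each retailer receives mass 1 in its due period. The ordering cost is $2^L(1+L/n)=13\cdot2^L$.

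Fix a run. For $q=1,\dots,n$, let $\mathcal C_q$ be the set of jumping calls that lie inside exactly $q-1$ other jumping calls. No two calls in $\mathcal C_q$ share a facility. Define $s^q_w=m(c)$ if $w\in c\in\mathcal C_q$, and $s^q_w=\alpha_w$ if there is no such $c$. At the retailer use period $t$.

By (F2), the left end of the current window is below $m(c)$ until $c$ jumps, and is at least $m(c)$ afterward. Hence $s^q$ is nondecreasing and bounded by $t$, so it is a route. Every $u\in U$ lies in a call of $\mathcal C_q$, and (F1) gives $s^q_u\ge\beta_u$. Thus $H(s^q)=0$.

Give each of the $n$ routes weight $1/n$. A call belongs to at most one $\mathcal C_q$, so (2) holds. ∎

### 4.3. The Cost of a Policy

Fix a policy $(S_w)$, and follow a random run. For $w$ at or below $u$, let $\tau(u,w)$ be the earliest period in which $w$ can order goods that $u$ ordered no earlier than $\beta_u$. That is, $\tau(u,u)$ is the first period of $S_u$ at or after $\beta_u$. If $w'$ is the parent of $w$, then $\tau(u,w)$ is the first period of $S_w$ at or after $\tau(u,w')$. The value is $\infty$ if there is no such period. It never decreases as $w$ moves down.

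Let $w$ be the last facility of a call $c$. A facility $u\in c$ is *late for $c$* if $\tau(u,w)$ is at least the right end of the window returned by $c$. The *score* $\Phi(c)$ is zero if no facility is late for $c$. Otherwise,

$$\Phi(c)=1+\max_{u\text{ late for }c}\ \bigl|\{\text{jumping calls } c' : u\in c'\subseteq c\}\bigr| .$$

Let $\Pr_c$ and $E_c$ be conditional on the dice rolled before $c$ begins, and let $g(p)=\min\{1,2p\}$. For a call $c=\mathrm{Build}(\ell,I)$, define

$$X(c)=\sum_{b\ge1}g\bigl(\Pr\nolimits_c(\Phi(c)\ge b)\bigr),\qquad Y(c)=2^{-\ell}E_c\Bigl[\sum_{w\in c}|S_w\cap I|\Bigr].$$

Thus $X(c)$ is the mean of the upper half of the score distribution, and $Y(c)$ is the expected number of orders per facility inside the window. The next lemma shows that a policy cannot keep both small.

**Lemma 4.** *For every call $c$ of level $\ell$, and every outcome of the earlier dice,*

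$$\Pr\nolimits_c(\Phi(c)\ge1)\ge\tfrac12\qquad\text{and}\qquad X(c)+Y(c)\ge1+\ell/6 .$$

*Proof.* We use induction on $\ell$. At level 0 the only facility is late, so $\Phi(c)=1$ and $X(c)=1$.

Now let $c=\mathrm{Build}(\ell,[\alpha,\beta))$ have subcalls $c_1,c_2$ with scores $\Phi_1,\Phi_2$. Let $\beta'$ be the right end of the window $I'$ returned by $c_1$. Let $\mathcal E$ be the event that every facility of $c_2$ has an order in $[\beta',\beta)$, and put $\eta=\Pr_c(\mathcal E)$. Such orders lie in the window of $c$ but outside that of $c_2$. Hence

$$Y(c)\ge\tfrac12\bigl(Y(c_1)+E_c[Y(c_2)]\bigr)+\eta/2. \tag{3}$$

We next relate the scores. If $c$ does not jump, it returns $I''\subseteq I'$. A facility that is late for either subcall is then late for $c$, so $\Phi(c)\ge\max\{\Phi_1,\Phi_2\}$.

Suppose instead that $c$ jumps, $\mathcal E$ fails, and $\Phi_1\ge1$. Let $u$ attain $\Phi_1$. Its value $\tau(u,\cdot)$ is at least $\beta'$ at the end of $c_1$. At a facility of $c_2$ with no order in $[\beta',\beta)$, this value is at least $\beta$. So $u$ is late for $c$ and gains one jumping call, which gives $\Phi(c)\ge\Phi_1+1$.

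The die of $c$ is independent of $\Phi_1$, $\Phi_2$ and $\mathcal E$. Therefore

$$2\Pr\nolimits_c(\Phi(c)\ge b)\ge\tfrac32\pi_b+\tfrac12\delta_b, \tag{4}$$

where $\pi_b=\Pr_c(\max\{\Phi_1,\Phi_2\}\ge b)$, $\delta_1=0$, and $\delta_b=\Pr_c(\Phi_1\ge b-1\text{ and not }\mathcal E)$ for $b\ge2$.

Let $p_b=\Pr_c(\Phi_1\ge b)$, and let $q_b=\Pr_{c_2}(\Phi_2\ge b)$, which is a random variable. Put $A_b=\frac12\bigl(g(p_b)+E_c[g(q_b)]\bigr)\le1$. We have two bounds on $\pi_b$. The first is $\pi_b\ge p_b\ge g(p_b)/2$. For the second, $\Phi_1$ is known when $c_2$ begins, so

$$\pi_b=p_b+E_c[\mathbf 1_{\{\Phi_1<b\}}q_b]\ \ge\ p_b+\tfrac12\bigl(E_c[g(q_b)]-p_b\bigr)\ \ge\ \tfrac14g(p_b)+\tfrac12E_c[g(q_b)].$$

Here we used $q_b\ge g(q_b)/2$ and $g\le1$. Adding half of the first bound to the second gives $\frac32\pi_b\ge A_b$. By (4),

$$g\bigl(\Pr\nolimits_c(\Phi(c)\ge b)\bigr)\ge\min\{1,A_b+\delta_b/2\}\ge A_b. \tag{5}$$

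By induction $A_1=1$, so (5) proves the first claim.

Let $b^*$ be the least $b$ with $p_b<1/3$. Since $p_1\ge1/2$, we have $b^*\ge2$. Then $A_{b^*}\le5/6$ and $\delta_{b^*}\ge1/3-\eta$. For $b=b^*$, the left side of (5) is therefore at least $A_{b^*}+1/6-\eta/2$. Summing over $b$ yields

$$X(c)\ge\tfrac12\bigl(X(c_1)+E_c[X(c_2)]\bigr)+\tfrac16-\eta/2. \tag{6}$$

Adding (3) and (6) completes the induction. ∎

**Lemma 5.** *Every policy costs at least $M=(n+1)2^L$.*

*Proof.* We may assume that the policy pays no holding cost. Then in every run, the retailer has a supported route with $s_u\ge\beta_u$ for all $u\in U$. This route ends by period $t$, so no member of $U$ is late for the top call $c$.

Every late facility thus lies in at most $n-1$ jumping calls. Hence $\Phi(c)\le n$ always, and $X(c)\le n$. Lemma 4 gives $Y(c)\ge1+L/6-n=n+1$. The ordering cost is at least $2^LY(c)\ge M$. ∎

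Given $k\ge2$, let $n$ be the largest integer with $2^{12n}<k$. Then $n+1\ge(\log_2k)/12$. If $n\ge1$, Lemmas 3 and 5 give the following theorem, and if $n=0$ it is trivial.

**Theorem 1.** *On trees with at most $k$ echelons, the integrality gap of (P) under Properties 1–3 is at least $(\log_2k)/156$. This holds with stationary ordering costs, one unit of demand per retailer, and linear holding costs whose rates depend on the product and the period and never decrease downstream.*

## 5. The Ranked Deletion Algorithm

We now show that Theorem 1 is tight up to a constant factor. Let $(x,y)$ be an optimal solution as in Lemma 1. The algorithm uses only $y$. Put

$$D=\lceil\log_2k\rceil,\qquad \varepsilon=\frac1{4D+5}.$$

### 5.1. The Deletion Procedure

The root has depth 0, so all depths lie in $[0,2^D)$. An *$r$-block* is a set of depths of the form $[a2^r,(a+1)2^r)$, with $a$ an integer. Every order will have a *birth depth* $b$. Its *rank* at depth $d\ge b$ is the least $r$ for which $b$ and $d$ share an $r$-block.

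Ranks lie in $\{0,\dots,D\}$ and never decrease with $d$. The rank is 0 exactly when $b=d$. It is $r\ge1$ exactly when $b$ lies in the first half of an $r$-block and $d$ lies in the second half of the same block.

At the root, use dynamic programming to find a cheapest set of periods that meets every interval of mass at least $\varepsilon$. These orders are born at depth 0. Their cost is at most $1/\varepsilon$ times the root's fractional ordering cost, because the random shift with step $\varepsilon$ gives such a set within this expected cost (Levi et al. 2008, Lemma 2).

Process the other facilities from the top down. Facility $v$ starts with the list of all periods $1,\dots,T$. Periods in which its parent orders keep their birth depths. The others are born at the depth of $v$. Apply the following rules, in any order, for as long as possible.

**Rule A.** If $p<q$ are consecutive in the list, $\operatorname{rank}(q)>\operatorname{rank}(p)$, and $y^v[p,q)\le\varepsilon(\operatorname{rank}(q)-\operatorname{rank}(p))$, delete $p$.

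**Rule B.** If $o<p<q$ are consecutive in the list, have equal ranks, and $y^v[o,q)\le\varepsilon$, delete $p$.

The final list is $S_v$. After all facilities have been processed, apply Lemma 2.

### 5.2. The Ordering Cost

**Lemma 6.** *Every nonroot facility $v$ satisfies $|S_v|\le(18D+22)|y^v|$.*

*Proof.* Read the ranks of $S_v$ from left to right. Let $A$ be the sum of all increases, and let $\mu$ be the total mass of the gaps $[p,q)$ at which they occur. Rule A does not apply, so $A\le\mu/\varepsilon$. The decreases sum to at most $A+D$. The list therefore splits into at most $2A+D+1$ maximal stretches of equal rank.

Rule B does not apply either. So a stretch of $j$ periods contains $\lfloor(j-1)/2\rfloor$ disjoint intervals $[o,q)$, each of mass more than $\varepsilon$. These are disjoint from the gaps counted in $\mu$. Since $j\le2+2\lfloor(j-1)/2\rfloor$,

$$|S_v|\le2(2A+D+1)+2(|y^v|-\mu)/\varepsilon\le4|y^v|/\varepsilon+2D+2.$$

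The lemma follows from $|y^v|\ge1$. ∎

### 5.3. The Holding Cost

**Lemma 7.** *For every demand point $i$ and every $u\in P_i$, there is a nondecreasing sequence of periods $\tau^u_w\in S_w\cap[\sigma^i_u,t(i)]$, where $w$ runs from $u$ down to $v(i)$.*

*Proof.* Write $a=\sigma^i_u$. Call a route $s$ *fresh* if $s_u\ge a$. The fresh routes have weight at least $1/2$ in $x^i$.

We follow a token through the successive lists of the facilities from $u$ to $v(i)$. If $u$ is not the root, the token starts on period $a$ in the initial list of $u$. If $u$ is the root, it starts on the first order at or after $a$, which exists because $[a,T]$ has mass at least $1/2$. When its period is deleted, the token moves to the next period in the list. When a facility is finished, the token passes to the same period in the initial list of the next facility. Let $\tau^u_w$ be its final position at $w$.

When the token is on period $\tau$ at facility $w$, let its *loss* $\varphi$ be the weight of the fresh routes with $s_w<\tau$. It suffices to show that the final loss is below $1/2$. Indeed, some fresh route then has $\tau\le s_{v(i)}\le t(i)$.

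Compare a state $(w,\tau)$ with a later state $(w',\tau')$. A route counted in the later loss but not in the earlier one has $\tau\le s_w\le s_{w'}<\tau'$. By (2),

$$\varphi'\le\varphi+y^{w'}[\tau,\tau'). \tag{7}$$

The initial loss is zero if $u$ is not the root, and less than $\varepsilon$ if it is. Passing to the next facility does not increase the loss. The rank of the token's period never decreases, so by (7), all moves under Rule A together add at most $D\varepsilon$.

It remains to bound the moves under Rule B. Fix $r$, and call the sequence of states in which the token has rank $r$ a *phase*. All moves within a phase are under Rule B. Suppose that the last of them occurs at facility $w'$ and uses the triple $o<p<q$.

We claim that $o$ was in every list from the start of the phase up to this move. If $r=0$, the phase takes place at a single facility, where the list only shrinks. If $r\ge1$, the depths of the phase are consecutive, and each lies in the second half of an $r$-block. They therefore all lie in the same second half. Since $o$ has rank $r$ at $w'$, it was born in the first half of that block, and it has been present ever since. This proves the claim.

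The token cannot pass a period that remains in the list, so it began the phase to the right of $o$. Applying (7) from the start of the phase to just after its last move, we see that the whole phase adds at most $y^{w'}[o,q)\le\varepsilon$.

There are at most $D+1$ phases. The final loss is at most $\varepsilon+D\varepsilon+(D+1)\varepsilon<1/2$. ∎

For $w\in P_i$, let $s_w$ be the maximum of $\tau^u_w$ over all $u$ at or above $w$. By Lemma 7, $s$ is a supported chain and $s\ge\sigma^i$. Lemma 2 turns it into a supported route that dominates $\sigma^i$. By Property 2 and Lemma 1, the holding cost is at most twice that of the LP. Together with Lemma 6 and the bound at the root, this proves the following theorem.

**Theorem 2.** *Suppose that the tree has at most $k$ echelons, Properties 1–3 hold, and ordering costs below the root are stationary. Then a deterministic polynomial-time algorithm finds a policy that costs at most $18\lceil\log_2k\rceil+22$ times the value of (P). Hence the worst-case integrality gap of this class is $\Theta(\log k)$.*

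## 6. Conclusions

The holding-cost structure of Levi et al. (2008) permits a constant guarantee for two echelons. For $k$ echelons, the best guarantee relative to their LP is of order $\log k$.

Several questions remain. Our lower-bound instances have size exponential in $k$, and they use different holding rates for different products. We do not determine the gap when either feature is excluded. Nor do we rule out a constant-factor algorithm based on a stronger relaxation. Finally, our results do not determine the exact gap for two echelons, with or without the Monge property.

## Appendix. Holding Costs Without the Monge Property

In this appendix we assume only Properties 1 and 2. Define $p_1=1$ and $p_{j+1}=1-e^{-p_j}$. Since $1/(1-e^{-p})=\frac12+\frac12\coth(p/2)\ge\frac12+\frac1p$, we have $1/p_k\ge(k+1)/2$.

**The Constants.** Let $c_j=p_{k+1-j}$, so that $c_k=1$ and $c_{j+1}=-\ln(1-c_j)$. Set $\gamma_k=\lambda_k=1$. For $j<k$, set

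$$\gamma_j=\frac{\gamma_{j+1}}{1-c_j},\qquad\lambda_j=\gamma_jc_j-\gamma_{j+1}c_{j+1}.$$

Then $\sum_j\lambda_j=\gamma_1p_k$. For $j<k$ we also have

$$\lambda_j-\gamma_{j+1}\ln(1-z)\ge\gamma_jz\qquad(0\le z<1), \tag{8}$$

because the left side is convex and the right side is its tangent at $c_j$. Taking $z=0$ shows that $\lambda_j\ge0$.

**The Instance.** Take facilities $1,\dots,k$ in series, with no J-facility, and integers $m\ge1$ and $B>2m$. The periods are the strings in $\{0,\dots,B-1\}^k$, in lexicographic order. A *$j$-slot* is the set of periods with a given prefix of length $j$. A string is *interior* if all its digits are at least $m$. Let $t[j,a]$ be the first period of the slot $(t_1,\dots,t_{j-1},t_j-a)$.

Facility $j$ has stationary ordering cost $m\lambda_j/B^j$. For every interior period $t$ and every vector $b$ of $k$ nonnegative integers with sum $m$, facility $k$ has a demand point due at $t$. A route for it is free if $s_j\ge t[j,b_j-1]$ for some $j$ with $b_j\ge1$. Every other route costs $\gamma_1$. Properties 1 and 2 hold.

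**Lemma 8.** *The value of (P) is at most $\gamma_1p_k$.*

*Proof.* Give facility $j$ mass $1/m$ in the first period of each $j$-slot. This costs $\sum_j\lambda_j$. For demand point $(t,b)$ and $q=0,\dots,m-1$, put weight $1/m$ on the route

$$s_j=t[j,a_j],\qquad a_j=(q-b_1-\dots-b_{j-1})\bmod m.$$

As $q$ varies, each $a_j$ takes every value once, so (2) holds. For each $q$, some $j$ satisfies $b_1+\dots+b_{j-1}\le q<b_1+\dots+b_j$. Then $a_j<b_j$, so the route is free. ∎

**Lemma 9.** *With $\nu=1-2m/B$, every policy costs at least $\nu^k\gamma_1m/(m+k-1)$.*

*Proof.* We may assume that the policy pays no holding cost. Call a $j$-slot *occupied* if facility $j$ orders in it. The *lag* of a nonempty interior string is the least $a\in\{0,\dots,m-1\}$ such that lowering its last digit by $a$ gives an occupied slot. The lag is $m$ if there is no such $a$. Let $R(\pi)$ be $m$ minus the sum of the lags of the nonempty prefixes of $\pi$, including $\pi$ itself.

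We claim that $R(\pi)\ge1$ for every interior $\pi$. Otherwise, extend $\pi$ to an interior period $t$. Choose $b$ with sum $m$ such that each $b_j$ is at most the $j$th lag of $t$. Then $(t,b)$ has no free supported route, a contradiction.

For $\pi$ of length $j-1$, let $C(\pi)=\sum_{h\ge j}\lambda_hf_h$, where $f_h$ is the occupied fraction of the $h$-slots extending $\pi$. For strings of length $k$, put $C=0$. The policy costs $mC(\emptyset)$, and

$$C(\pi)=\frac1B\sum_{d=0}^{B-1}\bigl(\lambda_j\mathbf 1_{\{\pi d\text{ occupied}\}}+C(\pi d)\bigr). \tag{9}$$

We prove by downward induction on $j$ that every interior $\pi$ of length $j-1$ satisfies

$$C(\pi)\ge\nu^{k-j+1}\gamma_j/Q,\qquad\text{where } Q=R(\pi)+k-j.$$

The case $j=1$ is the lemma.

By the claim, $\pi d$ has lag less than $R(\pi)\le m$ for every $d\ge m$. So some digit in $[m,2m)$ gives an occupied slot. The digits from that one onward number at least $\nu B$. Split them into groups, each consisting of an occupied slot and the unoccupied slots that follow it. A group of size $G$ has lags $0,\dots,G-1$, and $G\le R(\pi)$.

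If $j=k$, the group contributes $\lambda_k\ge\gamma_kG/Q$ to the sum in (9). If $j<k$, then $G<Q$. By induction and (8), the group contributes at least

$$\lambda_j+\nu^{k-j}\gamma_{j+1}\sum_{a=0}^{G-1}\frac1{Q-1-a}\ \ge\ \nu^{k-j}\Bigl(\lambda_j+\gamma_{j+1}\ln\frac Q{Q-G}\Bigr)\ \ge\ \nu^{k-j}\gamma_j\frac GQ .$$

Summing over the groups completes the induction. ∎

Letting $B\to\infty$ and then $m\to\infty$ gives the following theorem.

**Theorem 3.** *Under Properties 1 and 2 alone, the worst-case integrality gap of (P) is at least $1/p_k\ge(k+1)/2$, even for $k$ facilities in series with stationary ordering costs. For $k=2$ it is at least $e/(e-1)$.*

Levi et al. (2008) allow only one demand point per retailer and period. To obtain that form, replace each period by enough consecutive copies, make each demand point due in its own copy, and let costs depend only on the original periods. The fractional solution can use the first copies, and every policy projects to an original one at no greater cost. For $k=2$, the result is an OWMR instance that meets all their assumptions except the Monge property.

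The leading constant in Theorem 3 is best possible.

**Theorem 4.** *Under Properties 1 and 2, with stationary ordering costs below the root, the integrality gap of (P) on trees with at most $k$ echelons is at most $(1+1/k)(k/2+\sqrt{k\ln k}+3)$. Hence the worst-case gap of this class is $(1/2+o(1))k$.*

*Proof.* We apply the random shift of Levi et al. (2008) independently at every facility, and then make repairs. Let $(x,y)$ be optimal, and set

$$1/\delta=k/2+\sqrt{k\ln k}+3,\qquad\theta=1-3\delta.$$

Let $F_w(p)=\sum_{q\le p}y^w_q$. Associate period $p\ge1$ with the interval $(F_w(p-1),F_w(p)]$, and a fictitious period 0 with $(-\infty,0]$. The *base points* of $w$ form a uniformly random translate of $\delta\mathbb Z$.

A *step* at $w$ from period $p$ selects the last base point $\xi\le F_w(p)$ and ends in the period of $\xi$. Its *length* is $F_w(p)-\xi$. Let $Z_w(p)$ be the total length of the successive steps at $w$ and at each of its ancestors, starting from $p$. Conditional on the shifts below it, each step has length uniform on $[0,\delta)$. So $Z_w(p)$ is a sum of at most $k$ independent uniform variables, and Hoeffding's inequality gives $\Pr(Z_w(p)>\theta)\le k^{-2}$.

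Consider a base point $\xi$ of a nonroot facility $w$, lying in period $p$. *Flag* it if $Z_{w'}(p)>\theta$, where $w'$ is the parent of $w$. For each flagged $\xi$, add the points $\xi+j\delta/k$ for $j=1,\dots,k-1$. Each facility orders in every period $p\ge1$ whose interval contains one of its points. Conditional on the shift of $w$, each base point is flagged with probability at most $k^{-2}$. Thus $w$ orders in $p$ with probability at most $(1+1/k)y^w_p/\delta$.

For demand point $i$, take steps from $t(i)$ at $v(i)$ up to the root, with one change. As long as the selected base points are flagged, use instead the last point of either kind at or below $F_w(p)$. Each such step has length at most $\delta/k$. From the first unflagged base point onward, take ordinary steps. The total length is at most $k(\delta/k)+\delta+\theta=1-\delta$. Let $s_w$ be the period in which the step at $w$ ends.

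Consider a route $\sigma\not\le s$, and let $w$ be the lowest facility with $\sigma_w>s_w$. Then $\sigma_w\in(s_w,p]$, where $p$ is the period from which the step at $w$ began. The mass of this interval is at most the length of that step. By (2), such routes have total weight at most $1-\delta$.

The routes $\sigma\le s$ therefore have weight at least $\delta$. In particular, $s$ has no zero coordinate and is a supported chain. One of these routes costs at most $1/\delta$ times the fractional holding cost of $i$. By Lemma 2 and Property 2, we obtain a policy whose expected cost is at most $(1+1/k)/\delta$ times the value of (P). ∎
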